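\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\amax}{\overline{\alpha}}
\DeclareMathOperator{\dist}{dist}

\title{Projected gradient descent and its gradient-related variants attain the strongest stationarity for every modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

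\begin{document}
\maketitle

\begin{abstract}
Olikier and Waldspurger proved that projected gradient descent (PGD) on a closed set accumulates at Bouligand stationary points when the gradient is continuous, and at proximally stationary points when it is locally Lipschitz continuous. They asked whether other search directions can be used. This paper strengthens their conclusion and answers their question. For every modulus of continuity, the accumulation points satisfy the strongest first-order necessary condition available under that modulus, and the regularity is needed only from one side and only at the accumulation point. This holds in Hilbert spaces for every backtracking method whose trial points achieve a fixed fraction of the best model decrease. Projections with a nonvanishing relative error are covered, and so are gradient-related directions, provided that they are safeguarded or projected in an adapted metric. Under a uniform modulus, a lower semicontinuous measure of stationarity falls below $\varepsilon$ within $O(1/\varepsilon)$ iterations, and this order is optimal for every H\"older exponent.
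\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\E$ be a real Hilbert space, for instance a Euclidean space, and let $C\subseteq\E$ be nonempty and closed. The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{x\in C}f(x),
\end{equation}
where $f:\E\to\R$ is always assumed to satisfy the following hypothesis:
\begin{itemize}
\item[(H1)] $f$ is Fr\'echet differentiable at each point of $C$, and $\nabla f$ is continuous on $C$.
\end{itemize}
Finer regularity is measured by a \emph{modulus}. By this we mean a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and for which $t\mapsto\omega(t)/t$ is nonincreasing. Every nonzero concave modulus of continuity qualifies, in particular $\omega(t)=Lt^\nu$ with $L>0$ and $\nu\in(0,1]$. We write $\Omega(t):=\int_0^t\omega$. The function $f$ is called \emph{$\omega$-majorized at $x\in C$} if
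\begin{equation}\label{eq:majorized}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\Omega(\norm{y-x})
\end{equation}
for all $y\in C$ near $x$. By integration, this holds if $\norm{\nabla f(y)-\nabla f(x)}\le\omega(\norm{y-x})$ for all $y\in\E$ near $x$.

An algorithm for \eqref{eq:problem} is judged by the necessary optimality conditions that its accumulation points satisfy. Those considered here rest on the cones
\begin{align*}
\widehat N_C(x)&:=\{v\in\E\mid \ip{v}{z-x}\le o(\norm{z-x})\text{ as }z\to x,\ z\in C\},\\
N^\omega_C(x)&:=\{v\in\E\mid \ip{v}{z-x}\le O(\Omega(\norm{z-x}))\text{ as }z\to x,\ z\in C\}.
\end{align*}
The first is the regular normal cone. For $\omega(t)=t$, the second is the proximal normal cone $N^P_C(x)$. For every modulus,
\begin{equation}\label{eq:nested}
N^P_C(x)\subseteq N^\omega_C(x)\subseteq\widehat N_C(x).
\end{equation}

\begin{definition}\label{def:stationary}
A point $x\in C$ is \emph{Bouligand stationary (B-stationary)}, \emph{$\omega$-stationary}, or \emph{proximally stationary (P-stationary)} for \eqref{eq:problem} if $-\nabla f(x)$ belongs to $\widehat N_C(x)$, $N_C^\omega(x)$, or $N_C^P(x)$, respectively.
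\end{definition}

For functions whose gradient has modulus of continuity $O(\omega)$, no condition on $\nabla f(x)$ stronger than $\omega$-stationarity is necessary for local optimality (Theorem~\ref{thm:characterization}). It is therefore the natural target for a first-order method on that class.

Projected gradient descent (PGD) moves from $x$ to a projection of $x-\alpha\nabla f(x)$ onto $C$. The step size $\alpha$ is multiplied by $\beta\in(0,1)$ until a possibly nonmonotone Armijo condition with parameter $c\in(0,1)$ holds. In finite dimension, its accumulation points were first shown to be stationary in the weaker sense of Mordukhovich \cite{KM,DeMarchi}. Olikier and Waldspurger \cite[Theorem~1.2]{OW} then proved that they are B-stationary under (H1), and P-stationary if $\nabla f$ is locally Lipschitz continuous on $\E$. Between these two cases, for example for a H\"older continuous gradient, their theorem gives only B-stationarity. It also requires exact projections and the exact gradient direction. Whether other directions can be used is the first question raised in \cite[\S9]{OW}.

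This paper studies a method called \emph{gradient-related search} (GRS), given as Algorithm~\ref{algo}. It differs from PGD in one respect: a trial point may be any point of $C$ that achieves a fraction $\theta\in(0,1]$ of the best decrease of the quadratic model of $f$, up to a distortion $\kappa\ge1$ of the step size. PGD is the case $\kappa=\theta=1$. The main result involves the constant
\begin{equation}\label{eq:M}
M:=\frac{1}{1-c}\max\Big\{\frac1\theta,\frac{\kappa^2}{\beta}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Apply GRS to problem \eqref{eq:problem} under \textup{(H1)}. If the ``max'' rule is used, assume also that, on each bounded subset of $C$, $f$ is uniformly continuous and $\nabla f$ is bounded; this is automatic in finite dimension. Let $\bar x$ be the last iterate if the generated sequence is finite, and any of its accumulation points otherwise.
\begin{itemize}
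\item The point $\bar x$ is B-stationary for \eqref{eq:problem}.
\item The point $\bar x$ is $\omega$-stationary for \eqref{eq:problem} for every modulus $\omega$ such that $f$ is $\omega$-majorized at $\bar x$. More precisely, there exists $\lambda\in(0,\infty)$ such that, for all $z\in C$,
\begin{equation}\label{eq:main}
\ip{-\nabla f(\bar x)}{z-\bar x}\le M\,\Omega(\norm{z-\bar x})+\lambda\norm{z-\bar x}^2.
\end{equation}
\end{itemize}
\end{theorem}

The algorithm does not use $\omega$. Already for PGD, the theorem excludes points that \cite[Theorem~1.2]{OW} allows (Example~\ref{ex:strict}). It also gives P-stationarity without Lipschitz continuity of $\nabla f$, for instance when $f$ is a $C^2$ function minus a convex $C^1$ function. For PGD, $M=1/(\beta(1-c))$ can be made arbitrarily close to $1$, the constant that \eqref{eq:majorized} yields at a local minimizer.

The theorem also settles the question about directions. Those proposed in \cite[\S9]{OW} cannot simply replace the negative gradient (Proposition~\ref{prop:literal}). However, all of them can be used, either with a projection in an adapted metric or with the usual projection and a safeguard consisting of one inequality (Corollary~\ref{cor:directions}). Finally, Theorem~\ref{thm:rate} is a finite-time version of Theorem~\ref{thm:main}, and Theorem~\ref{thm:lower} shows that its order is optimal for every H\"older exponent.

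The closest results known to us are the following. For a globally Lipschitz continuous gradient and a small constant step size, P-stationarity is proven in \cite{TSP,Pauwels}. Lapucci and Scuppa \cite{LS} obtain the two conclusions of \cite{OW} for a momentum method with exact projections whose direction returns to the negative gradient as the step size shrinks. For composite problems with a locally Lipschitz continuous gradient, Yagishita and Ito \cite{YI} prove the analogue of B-stationarity for variable proximal terms, and Kume and Yamada \cite{KY} prove P-stationarity for the proximal gradient method. These results are finite-dimensional and do not concern the conditions that lie between B- and P-stationarity. Remark~\ref{rem:LS} extends the conclusion of Theorem~\ref{thm:main} to the method of \cite{LS}.

Section~\ref{sec:va} collects the variational analysis, and section~\ref{sec:lit} traces the origin of the notions used. GRS is defined in section~\ref{sec:algo}. Theorem~\ref{thm:main} is proven in section~\ref{sec:continuous} and its finite-time version in section~\ref{sec:uniform}. Section~\ref{sec:examples} gives ways to produce trial points, section~\ref{sec:fail} presents two variants of PGD that fail, and section~\ref{sec:conclusion} concludes.

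\section{Elements of variational analysis}\label{sec:va}
The open ball of center $x$ and radius $\rho$ is denoted by $B(x,\rho)$, and the set of points of $C$ nearest to $x$ by $P_C(x)$. Convergence always refers to the norm.

\subsection{Moduli}
The two monotonicity properties of a modulus give
\begin{equation}\label{eq:Omega}
\tfrac12t\,\omega(t)\le\Omega(t)\le t\,\omega(t).
\end{equation}
Hence $\Omega(t)=o(t)$ as $t\to0$, and $\Omega(t)\ge\frac12\omega(1)t^2$ for $t\le1$. This proves \eqref{eq:nested}, and shows that \eqref{eq:main} implies $\omega$-stationarity. The next proposition describes $\Omega$ as a lower envelope of parabolas.

\begin{proposition}\label{prop:parabola}
Let $\omega$ be a modulus and $t>0$. Define $B_t:=\omega(t)/(2t)$ and $A_t:=\Omega(t)-B_tt^2$. Then $A_t\ge0$ and $\Omega(r)\le A_t+B_tr^2$ for all $r\ge0$.
\end{proposition}
\begin{proof}
The derivative of $r\mapsto\Omega(r)-B_tr^2$ is $r(\omega(r)/r-\omega(t)/t)$. It is nonnegative on $(0,t]$ and nonpositive on $[t,\infty)$. The maximum of this function is therefore $A_t$, and its value at $0$ is $0$.
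\end{proof}

\begin{proposition}\label{prop:exists}
For every $x\in C$, there is a modulus $\omega$ such that $f$ is $\omega$-majorized at $x$.
\end{proposition}
\begin{proof}
For $y\ne x$, let $\eta(y):=|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|/\norm{y-x}$, which tends to $0$ as $y\to x$. Choose $\rho>0$ such that $\eta\le1$ on $U:=B(x,\rho)\setminus\{x\}$, and set
\[
\omega(t):=t+2\sup_{y\in U}\eta(y)\min\{1,t/\norm{y-x}\}.
\]
Then $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing, so $\omega$ is continuous on $(0,\infty)$. The points $y$ with $\norm{y-x}>\sqrt t$ contribute at most $\sqrt t$ to the supremum, and the others contribute $o(1)$ as $t\to0$. Thus $\omega$ is a modulus. By \eqref{eq:Omega}, $\Omega(\norm{y-x})\ge\eta(y)\norm{y-x}$ for all $y\in U$.
\end{proof}

\subsection{Normality and stationarity}
In finite dimension, $\widehat N_C(x)$ is the polar of the tangent cone \cite[Proposition~6.5]{RW}. Moreover, an inequality $\ip v{z-x}\le\lambda\norm{z-x}^2$ that holds for $z\in C$ near $x$ holds on all of $C$ after enlarging $\lambda$, and it then says that $x\in P_C(x+v/(2\lambda))$. So B- and P-stationarity have the same meaning here as in \cite{OW}.

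The following characterization is the counterpart for $N^\omega_C$ of \cite[Theorem~6.11]{RW} and \cite[Theorem~2.5]{OW}. Let $\mathcal F_\omega$ be the set of differentiable functions $h:\E\to\R$ for which there is $L>0$ with $\norm{\nabla h(y)-\nabla h(z)}\le L\,\omega(\norm{y-z})$ for all $y,z\in\E$.

\begin{theorem}\label{thm:characterization}
For every modulus $\omega$ and every $x\in C$,
\[
N^\omega_C(x)=\{-\nabla h(x)\mid h\in\mathcal F_\omega,\ x\text{ is a local minimizer of }h|_C\}.
\]
\end{theorem}
\begin{proof}
If $h\in\mathcal F_\omega$ and $x$ minimizes $h|_C$ locally, then $0\le h(z)-h(x)\le\ip{\nabla h(x)}{z-x}+L\Omega(\norm{z-x})$ for $z\in C$ near $x$. This gives $\supseteq$.

Conversely, let $v\in N_C^\omega(x)$. For $\lambda$ large, $x$ is a local minimizer on $C$ of $h(y):=\lambda\Omega(\norm{y-x})-\ip v{y-x}$. We have $\nabla h(y)=\lambda J(y-x)-v$, where $J(0):=0$ and $J(u):=\omega(\norm u)u/\norm u$ otherwise. Let $\norm u\ge\norm{u'}$ and $\delta:=\norm{u-u'}>0$. If $\norm u\le\delta$, then $\norm{J(u)-J(u')}\le2\omega(\delta)$. Otherwise $u'\ne0$ and, since $\omega(\norm{u'})\ge\omega(\norm u)\norm{u'}/\norm u$,
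\[
\norm{J(u)-J(u')}\le\omega(\norm u)-\omega(\norm{u'})+\omega(\norm u)\Big\Vert\frac u{\norm u}-\frac{u'}{\norm{u'}}\Big\Vert\le\frac{3\delta\,\omega(\norm u)}{\norm u}\le3\omega(\delta).
\]
Hence $h\in\mathcal F_\omega$, and $-\nabla h(x)=v$.
\end{proof}

\begin{example}\label{ex:strict}
We vary the exponent in \cite[Example~2.3]{OW}. Let $C:=\{x\in\R^2\mid x_2\ge\max\{0,x_1\}^{3/5}\}$ and $f(x):=\frac12(x_1-1)^2+|x_2|^{1+\nu}$ with $\nu\in(\frac23,1)$. Then $-\nabla f(0)=(1,0)$. Every $z\in C$ satisfies $z_1\le\norm z^{5/3}$, so the origin is B-stationary. Since $\nabla f$ is not Lipschitz continuous near the origin, \cite[Theorem~1.2]{OW} allows PGD to accumulate there. But $f$ is $\omega$-majorized at the origin with $\omega(t)=Lt^\nu$ for some $L$, and the points $(s^{5/3},s)\in C$ show that the origin is not $\omega$-stationary. By Theorem~\ref{thm:main}, no infinite sequence generated by PGD accumulates at the origin.
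\end{example}

\section{Related notions in the literature}\label{sec:lit}

\subsection{Intermediate normal cones}
Subgradients with a remainder of order $1+\nu$ were used by Borwein and Preiss \cite{BP}. For $\omega(t)=t^\nu$, $N_C^\omega$ is the corresponding subdifferential of the indicator function of $C$. Remainders governed by a general modulus appear in \cite{JTZ}. We do not claim these cones as new.

\subsection{Search directions and inexact steps}
The directions $d$ suggested in \cite[\S9]{OW} are those that are not proximal normals and satisfy the conditions of Grippo, Lampariello, and Lucidi \cite{GLL}:
\begin{equation}\label{eq:GLL}
\ip{-\nabla f(x)}{d}\ge c_1\norm{\nabla f(x)}^2,\qquad\norm d\le c_2\norm{\nabla f(x)},
\end{equation}
where $0<c_1\le c_2$. It has long been known that projection can turn a descent direction into an ascent path \cite{Bertsekas}; see also \cite[\S3]{LS}. Requiring a fixed fraction of the best model decrease is a classical inexactness criterion on convex sets \cite{BMR}. Definition~\ref{def:related} adapts it to closed sets.

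\subsection{Universal methods}
A function with a H\"older continuous gradient has quadratic upper bounds up to an additive error \cite{DGN}, and Nesterov \cite{Nesterov} used this to design methods for convex problems that need not know the exponent. Proposition~\ref{prop:parabola} is the same device. Here it is applied at all scales $t$ to a single run of the algorithm, and each scale yields information on the geometry of $C$.

\section{The GRS algorithm}\label{sec:algo}
For $x,y\in C$ and $\alpha>0$, define the model decrease and its best value by
\[
m_\alpha(x,y):=\ip{-\nabla f(x)}{y-x}-\frac{\norm{y-x}^2}{2\alpha},\qquad e_\alpha(x):=\sup_{z\in C}m_\alpha(x,z).
\]
The function $f-e_\alpha$ is the forward--backward envelope \cite{TSP}. With $u:=x-\alpha\nabla f(x)$,
\begin{equation}\label{eq:modeldist}
2\alpha\,m_\alpha(x,y)=\norm{u-x}^2-\norm{u-y}^2.
\end{equation}
Thus $e_\alpha(x)$ is finite and nonnegative, and the maximizers of $m_\alpha(x,\cdot)$ on $C$ form $P_C(u)$. Both $m_\alpha$ and $e_\alpha$ are nondecreasing in $\alpha$.

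\begin{definition}\label{def:related}
Given $\kappa\ge1$ and $\theta\in(0,1]$, the set of \emph{gradient-related points} at $(x,\alpha)$ is
\[
G(x,\alpha):=\{y\in C\mid m_{\kappa\alpha}(x,y)\ge\theta\,e_{\alpha/\kappa}(x)\}.
\]
\end{definition}

This set equals $P_C(x-\alpha\nabla f(x))$ when $\kappa=\theta=1$, and it grows when $\kappa$ increases or $\theta$ decreases. It is nonempty in finite dimension. It is also nonempty whenever $\theta<1$, even where no projection exists; note that it contains $x$ if $e_{\alpha/\kappa}(x)=0$. We assume from now on that it is nonempty. Every $y\in G(x,\alpha)$ satisfies $m_{\kappa\alpha}(x,y)\ge0$, and hence
\begin{equation}\label{eq:step}
\norm{y-x}^2\le2\kappa\alpha\ip{-\nabla f(x)}{y-x},\qquad\norm{y-x}\le2\kappa\alpha\norm{\nabla f(x)}.
\end{equation}

\begin{algorithm}[GRS]\label{algo}
The parameters are $0<\amin\le\amax<\infty$, $\beta,c\in(0,1)$, $\kappa\ge1$, $\theta\in(0,1]$, and either $l\in\N$ (``max'' rule) or $p\in(0,1]$ (``average'' rule). Given $x_0\in C$, set $\mu_{-1}:=f(x_0)$ and repeat the following for $i=0,1,\dots$
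\begin{enumerate}
\item Set $\mu_i:=\max\{f(x_j)\mid\max\{0,i-l\}\le j\le i\}$ under the ``max'' rule, and $\mu_i:=(1-p)\mu_{i-1}+pf(x_i)$ under the ``average'' rule.
\item Pick $\alpha\in[\amin,\amax]$ and $y\in G(x_i,\alpha)$.
\item While $f(y)>\mu_i+c\ip{\nabla f(x_i)}{y-x_i}$, replace $\alpha$ with $\beta\alpha$ and pick a new $y\in G(x_i,\alpha)$.
\item Set $x_{i+1}:=y$.
\end{enumerate}
\end{algorithm}

Steps 2 and 3 are called the \emph{line search}. The two rules originate in \cite{GLL} and \cite{ZH}. Taking $l=0$ or $p=1$ gives the monotone method.

\begin{remark}
GRS has no stopping test, so it generates a finite sequence only if a line search never ends. By Theorem~\ref{thm:main}, this can happen only at a point that has all the stated stationarity properties. In particular, if $f$ is $\omega$-majorized at every point of $C$ and one stops at the first $\omega$-stationary iterate, then every line search ends. Every infinite sequence generated by \cite[Algorithm~4.2]{OW} is generated by GRS with $\kappa=\theta=1$.
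\end{remark}

Define the \emph{predicted decrease} $a_i:=\ip{-\nabla f(x_i)}{x_{i+1}-x_i}$. It is nonnegative by \eqref{eq:step}, and
\begin{equation}\label{eq:armijo}
f(x_{i+1})\le\mu_i-c\,a_i.
\end{equation}

\begin{proposition}\label{prop:mu}
As long as the iterates involved exist, $f(x_i)\le\mu_i$ and $\mu_{i+1}\le\mu_i$. Furthermore, $\mu_{i+1}\le\mu_i-pc\,a_i$ under the ``average'' rule, and $\mu_{i+l+1}\le\mu_i-c\min\{a_i,\dots,a_{i+l}\}$ under the ``max'' rule.
\end{proposition}
\begin{proof}
We have $\mu_0=f(x_0)$. Under the ``average'' rule, $\mu_{i+1}$ is the convex combination $(1-p)\mu_i+pf(x_{i+1})$, and all claims follow from \eqref{eq:armijo}. Under the ``max'' rule, $f(x_i)\le\mu_i$ by definition, and $\mu_{i+1}\le\max\{\mu_i,f(x_{i+1})\}=\mu_i$. Finally, for some $j\in\{i,\dots,i+l\}$, $\mu_{i+l+1}=f(x_{j+1})\le\mu_j-ca_j\le\mu_i-ca_j$.
\end{proof}

\section{Convergence analysis for a continuous gradient}\label{sec:continuous}
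The proof of Theorem~\ref{thm:main} has three parts. The first shows that, for each parabola lying above $f$, either the line search makes progress or the best model decrease is small at the step size attached to that parabola. The second shows that progress vanishes along convergent subsequences. The third picks, for each $z\in C$, the parabola that touches $\Omega$ at $\norm{z-\bar x}$.

\subsection{First part: analysis of the line search}

\begin{proposition}\label{prop:key}
Let $x=x_i$ be an iterate of GRS. Let $A\ge0$, $B>0$, and $\gamma\in(0,\infty]$ be such that
\begin{equation}\label{eq:AB}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+A+B\norm{y-x}^2
\end{equation}
for all step sizes $\alpha\le\gamma$ and all $y\in G(x,\alpha)$. Define
\begin{equation}\label{eq:tau}
\tau:=\min\Big\{\amin,\ \beta\gamma,\ \frac{\beta(1-c)}{2\kappa B}\Big\}.
\end{equation}
Then at least one of the following holds:
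\begin{enumerate}
\item[\textup{(a)}] the line search ends with a step size at least $\tau$, and $\theta\,e_{\tau/\kappa}(x)\le a_i$;
\item[\textup{(b)}] $\theta\,e_{\tau/\kappa}(x)\le A/(1-c)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If the line search ends with a step size $\alpha\ge\tau$, then
\[
a_i\ge m_{\kappa\alpha}(x,x_{i+1})\ge\theta e_{\alpha/\kappa}(x)\ge\theta e_{\tau/\kappa}(x),
\]
so (a) holds. Assume that it does not end in this way. Let $\alpha^{(0)}$ be the step size picked in step 2, and let $\alpha$ be the first term of $(\beta^j\alpha^{(0)})_{j\ge0}$ that is at most $\min\{\gamma,(1-c)/(2\kappa B)\}$. Then $\alpha\ge\tau$, so some $y\in G(x,\alpha)$ was tried and rejected. Write $a:=\ip{-\nabla f(x)}{y-x}$ and $r:=\norm{y-x}$. Since $\mu_i\ge f(x)$, the rejection and \eqref{eq:AB} give
\[
f(x)-ca<f(y)\le f(x)-a+A+Br^2,
\]
that is, $a<(A+Br^2)/(1-c)$. Therefore,
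\[
\theta e_{\tau/\kappa}(x)\le\theta e_{\alpha/\kappa}(x)\le a-\frac{r^2}{2\kappa\alpha}\le\frac A{1-c}+\Big(\frac B{1-c}-\frac1{2\kappa\alpha}\Big)r^2\le\frac A{1-c}.\qedhere
\]
\end{proof}

\subsection{Second part: vanishing of the predicted decrease}
For the ``max'' rule, the next proof adapts the backward induction of \cite{GLL} and \cite[Proposition~5.4]{OW}.

\begin{proposition}\label{prop:vanish}
Under the assumptions of Theorem~\ref{thm:main}, if GRS generates an infinite sequence with a subsequence $(x_{i_k})_{k\in\N}$ converging to $\bar x$, then $a_{i_k}\to0$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:mu}, $(\mu_i)$ is nonincreasing and $\mu_{i_k}\ge f(x_{i_k})\to f(\bar x)$. So $(\mu_i)$ has a finite limit $\mu_\infty$. Under the ``average'' rule, $pc\,a_i\le\mu_i-\mu_{i+1}\to0$.

Consider the ``max'' rule, and suppose that the claim fails. Passing to a subsequence, we may assume that $\inf_ka_{i_k}>0$. By \eqref{eq:step} and the boundedness of $\nabla f$ on bounded subsets of $C$, induction on $s$ shows that $(x_{i_k+s})_k$ is bounded for every $s\in\N$. Each $\mu_{i_k+l+1}$ equals $f(x_{i_k+s})$ for some $s\in\{1,\dots,l+1\}$. After a further extraction, there is thus an integer $s\ge1$ such that $f(x_{i_k+s})\to\mu_\infty$. Take the smallest one. By \eqref{eq:armijo},
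\[
c\,a_{i_k+s-1}\le\mu_{i_k+s-1}-f(x_{i_k+s})\to0,
\]
so $s\ge2$. By \eqref{eq:step}, $\norm{x_{i_k+s}-x_{i_k+s-1}}^2\le2\kappa\amax\,a_{i_k+s-1}\to0$. Uniform continuity then gives $f(x_{i_k+s-1})\to\mu_\infty$, which contradicts the choice of $s$.
\end{proof}

\subsection{Third part: proof of Theorem~\ref{thm:main}}
The first item follows from the second, Proposition~\ref{prop:exists}, and \eqref{eq:nested}. To prove the second, let $\rho\in(0,\infty)$ be such that \eqref{eq:majorized} holds for $x=\bar x$ and all $y\in C\cap B(\bar x,\rho)$. Set
\[
\gamma:=\frac{\rho}{4\kappa(\norm{\nabla f(\bar x)}+1)},\qquad\lambda:=\frac{\kappa}{2\min\{\amin,\beta\gamma\}}.
\]
Fix $z\in C\setminus\{\bar x\}$ and let $t:=\norm{z-\bar x}$. Let $A_t$ and $B_t$ be as in Proposition~\ref{prop:parabola}, and let $\tau$ be given by \eqref{eq:tau} with $B=B_t$. We claim that
\begin{equation}\label{eq:claim}
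\theta\,m_{\tau/\kappa}(\bar x,z)\le\frac{A_t}{1-c}.
\end{equation}

For $x\in C$, write $q_x(y):=f(x)+\ip{\nabla f(x)}{y-x}+B_t\norm{y-x}^2$, and let $\delta(x)$ be the supremum of $|q_x-q_{\bar x}|$ on $B(\bar x,\rho)$. By (H1), $\delta(x)\to0$ as $x\to\bar x$ in $C$. Suppose that $\norm{x-\bar x}<\rho/2$ and $\norm{\nabla f(x)}\le\norm{\nabla f(\bar x)}+1$. For $\alpha\le\gamma$, every $y\in G(x,\alpha)$ then lies in $B(\bar x,\rho)$ by \eqref{eq:step}, and Proposition~\ref{prop:parabola} gives
\[
f(y)\le q_{\bar x}(y)+A_t\le q_x(y)+A_t+\delta(x).
\]
Thus \eqref{eq:AB} holds at $x$ with $A=A_t+\delta(x)$ and $B=B_t$.

If $\bar x$ is the last iterate, apply Proposition~\ref{prop:key} at $\bar x$. Alternative (a) is impossible and $\delta(\bar x)=0$, so \eqref{eq:claim} holds. If $x_{i_k}\to\bar x$, apply it at $x_{i_k}$ for $k$ large. Whichever alternative holds,
\begin{equation}\label{eq:both}
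\theta\,m_{\tau/\kappa}(x_{i_k},z)\le\max\Big\{a_{i_k},\ \frac{A_t+\delta(x_{i_k})}{1-c}\Big\}.
\end{equation}
The number $\tau$ does not depend on $k$. Letting $k\to\infty$ and using Proposition~\ref{prop:vanish} proves \eqref{eq:claim}.

By \eqref{eq:tau} and \eqref{eq:M}, $\kappa/(2\tau)\le MB_t+\lambda$. Hence \eqref{eq:claim} yields
\[
\ip{-\nabla f(\bar x)}{z-\bar x}\le\frac{A_t}{\theta(1-c)}+\frac{\kappa t^2}{2\tau}\le M(A_t+B_tt^2)+\lambda t^2=M\,\Omega(t)+\lambda t^2.
\]
Since $\lambda$ does not depend on $z$, this is \eqref{eq:main}.\qed

\begin{remark}\label{rem:LS}
The momentum method \cite[Algorithm~3.1]{LS} is not an instance of GRS, but its accumulation points also satisfy the conclusions of Theorem~\ref{thm:main}, with $\kappa=\theta=1$, whenever $\norm{x_{i+1}-x_i}\to0$. That limit is established in \cite[Proposition~4.2]{LS} under the assumptions made there.

Indeed, its step sizes follow the same backtracking scheme, and its trial points are projections $y$ of $x_i-\alpha\nabla f(x_i)+\alpha w$, where $\norm w\le\varepsilon_i$ and $\varepsilon_i$ is a constant multiple of $\norm{x_i-x_{i-1}}$. Hence $\norm{y-x_i}\le2\alpha(\norm{\nabla f(x_i)}+\varepsilon_i)$ and $m_\alpha(x_i,z)\le m_\alpha(x_i,y)+\varepsilon_i\norm{y-z}$. An accepted point satisfies $m_\alpha(x_i,y)\le a_i$, and $a_{i_k}\to0$. A rejected point satisfies $f(y)>f(x_i)-\frac c{2\alpha}\norm{y-x_i}^2$, which together with \eqref{eq:AB} gives $m_\alpha(x_i,y)\le A$ if $\alpha\le(1-c)/(2B)$. So \eqref{eq:both} holds up to a term $O(\varepsilon_{i_k})$, and the rest of the proof is unchanged.
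\end{remark}

\section{Convergence analysis for a uniform modulus}\label{sec:uniform}
In this section, $\omega$ is a modulus for which the following hypothesis holds:
\begin{itemize}
\item[(H$\omega$)] inequality \eqref{eq:majorized} is satisfied for all $x,y\in C$.
\end{itemize}
This is the case if $\omega$ is a modulus of continuity of $\nabla f$ on a convex set containing $C$. For $x\in C$, define
\begin{equation}\label{eq:sigma}
\sigma(x):=\sup_{z\in C}\Big(\ip{-\nabla f(x)}{z-x}-M\,\Omega(\norm{z-x})-\frac\kappa{2\amin}\norm{z-x}^2\Big)\in[0,\infty).
\end{equation}
The zeros of $\sigma$ are $\omega$-stationary. As a supremum of continuous functions, $\sigma$ is lower semicontinuous. So every limit of points along which $\sigma$ tends to zero is $\omega$-stationary. The usual measures of B-stationarity lack the corresponding property, a defect called an \emph{apocalypse} in \cite{LKB}.

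\begin{theorem}\label{thm:rate}
Assume \textup{(H1)}, \textup{(H$\omega$)}, and $f(x_0)-\inf_Cf\le\Delta<\infty$. Let $\varepsilon>0$, and define $t_\varepsilon$ by $M\Omega(t_\varepsilon)=\varepsilon$. Then GRS reaches an iterate with $\sigma\le\varepsilon$, and the index $N$ of the first one satisfies
\[
N\le\frac{\Delta}{pc\theta\varepsilon}\quad\text{(``average'' rule)},\qquad N\le l+\frac{(l+1)\Delta}{c\theta\varepsilon}\quad\text{(``max'' rule)}.
\]
Each earlier line search ends with a step size at least $\min\{\amin,\beta(1-c)t_\varepsilon/(\kappa\,\omega(t_\varepsilon))\}$, hence after $O(\log(1/\varepsilon))$ trials as $\varepsilon\to0$.
\end{theorem}
\begin{proof}
Let $x_i$ be an iterate with $\sigma(x_i)>\varepsilon$. Choose $z\in C$ at which the expression in \eqref{eq:sigma} exceeds $\varepsilon$. Let $s:=\norm{z-x_i}>0$ and $t:=\max\{s,t_\varepsilon\}$. Proposition~\ref{prop:key} applies with $A=A_t$, $B=B_t$, and $\gamma=\infty$. Since $\kappa/(2\tau)\le MB_t+\kappa/(2\amin)$,
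\[
e_{\tau/\kappa}(x_i)\ge m_{\tau/\kappa}(x_i,z)>\varepsilon+M\Omega(s)-MB_ts^2.
\]
As $\varepsilon+M\Omega(s)\ge M\Omega(t)$ and $s\le t$, the right-hand side is at least $MA_t\ge A_t/(\theta(1-c))$. So alternative (b) fails and (a) holds. As $B_ts^2\le B_ss^2\le\Omega(s)$, the right-hand side is also at least $\varepsilon$. Hence $x_{i+1}$ exists and $a_i>\theta\varepsilon$.

The bound on the step size follows from $B_t\le B_{t_\varepsilon}$. The number of trials is logarithmic because $t_\varepsilon/\omega(t_\varepsilon)\ge\varepsilon/(M\omega(1)^2)$ when $t_\varepsilon\le1$, by \eqref{eq:Omega}.

Finally, suppose that $\sigma(x_i)>\varepsilon$ for all $i<N$. Then $\mu_0-\mu_N\le\Delta$, so Proposition~\ref{prop:mu} gives $Npc\theta\varepsilon\le\Delta$ or $\lfloor N/(l+1)\rfloor c\theta\varepsilon\le\Delta$, according to the rule.
\end{proof}

If $C=\E$ and $\omega(t)=Lt^\nu$, then $\sigma(x)$ is of order $\norm{\nabla f(x)}^{1+1/\nu}$ for small gradients. Theorem~\ref{thm:rate} thus extends to all closed sets the known complexity of gradient descent with a H\"older continuous gradient \cite{Yashtini}. For $C=\E$ and $\nu=1$, that complexity is optimal \cite{CDHS}. On closed sets, it is optimal for every $\nu$, in the following sense. Call \emph{feasible first-order method} a deterministic algorithm that knows $C$ completely and learns about $f$ only by querying $(f(x),\nabla f(x))$ at points $x\in C$.

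\begin{theorem}\label{thm:lower}
Let $\omega(t)=t^\nu$ with $\nu\in(0,1]$. There exist $K,\varepsilon_0>0$, depending only on $\nu$, $M$, and $\kappa/\amin$, with the following property. For all $\varepsilon\in(0,\varepsilon_0]$ and $\Delta\ge K\varepsilon$, there are a compact subset $C$ of a Euclidean space and $x_0\in C$ such that, for every feasible first-order method, some $f$ satisfying \textup{(H1)}, \textup{(H$\omega$)}, and $f(x_0)-\min_Cf\le\Delta$ has $\sigma>\varepsilon$ at each of the first $\lfloor\Delta/(K\varepsilon)\rfloor$ queried points.
\end{theorem}

The proof uses an embedding of a tree and is given in Appendix~\ref{app:lower}.

\section{Examples of gradient-related points}\label{sec:examples}
Membership in $G(x,\alpha)$ can often be guaranteed without computing $e_{\alpha/\kappa}(x)$.

\begin{proposition}\label{prop:examples}
Let $x,y\in C$, $\alpha>0$, and $v:=-\nabla f(x)$. Then $y\in G(x,\alpha)$ in each of the following cases.
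\begin{enumerate}
\item \emph{Inexact projection.} With $u:=x+\alpha v$,
\[
\norm{u-y}^2\le\theta\dist(u,C)^2+(1-\theta)\norm{u-x}^2.
\]
\item \emph{Other metric.} The point $y$ maximizes $z\mapsto\ip v{z-x}-q(z-x)/(2\alpha)$ on $C$, where $q:\E\to\R$ satisfies $\norm w^2/\kappa\le q(w)\le\kappa\norm w^2$ for all $w\in\E$.
\item \emph{Other direction.} We have $\kappa\ge2$, $\theta\le1/(2\kappa+2)$, $y\in P_C(x+\alpha d)$ for some $d\in\E$, and
\begin{equation}\label{eq:safeguard}
\norm{y-x}^2+\alpha^2\norm{d+\nabla f(x)}^2\le\kappa\alpha\ip{-\nabla f(x)}{y-x}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case, \eqref{eq:modeldist} gives $m_\alpha(x,y)\ge\theta e_\alpha(x)$. In the second, for all $z\in C$,
\[
m_{\kappa\alpha}(x,y)\ge\ip v{y-x}-\frac{q(y-x)}{2\alpha}\ge\ip v{z-x}-\frac{q(z-x)}{2\alpha}\ge m_{\alpha/\kappa}(x,z).
\]
In the third, let $w:=d-v$ and $a:=\ip v{y-x}$. Since $y\in P_C(x+\alpha d)$, for all $z\in C$,
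\[
m_\alpha(x,z)+\ip w{z-x}\le m_\alpha(x,y)+\ip w{y-x}.
\]
Using $|\ip wh|\le\frac\alpha2\norm w^2+\frac1{2\alpha}\norm h^2$ with $h=z-x$ and $h=y-x$ gives $m_{\alpha/2}(x,z)\le a+\alpha\norm w^2$. By \eqref{eq:safeguard}, it follows that $e_{\alpha/\kappa}(x)\le e_{\alpha/2}(x)\le(1+\kappa)a$. Also by \eqref{eq:safeguard}, $m_{\kappa\alpha}(x,y)\ge a/2$. Thus $m_{\kappa\alpha}(x,y)\ge e_{\alpha/\kappa}(x)/(2\kappa+2)$.
\end{proof}

In the first case, $\theta$ may be arbitrarily small, and the accuracy need not improve along the iterations. The other two cases answer the question of \cite[\S9]{OW}.

\begin{corollary}\label{cor:directions}
Let $\E$ be finite-dimensional. Modify PGD so that each trial point is obtained from a direction $d$ in one of the following ways.
\begin{enumerate}
\item The direction is arbitrary, and $\kappa\ge2$ is fixed. Take $y\in P_C(x+\alpha d)$. If \eqref{eq:safeguard} fails, replace $y$ with a point of $P_C(x-\alpha\nabla f(x))$.
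\item The direction satisfies \eqref{eq:GLL} with fixed $c_1,c_2$. Take for $y$ a point of $C$ nearest to $x+\alpha d$ for the norm $\sqrt q$, where $v:=-\nabla f(x)$ and
\[
q(w):=\Big\Vert w-\frac{\ip wd}{\norm d^2}d\Big\Vert^2+\frac{\ip vw^2}{\ip vd}\qquad(q(w):=\norm w^2\text{ if }v=0).
\]
\end{enumerate}
Then the method is an instance of GRS, so Theorems~\ref{thm:main} and~\ref{thm:rate} apply to it.
\end{corollary}
\begin{proof}
The first way falls under the third case of Proposition~\ref{prop:examples}, since $G(x,\alpha)$ contains $P_C(x-\alpha\nabla f(x))$.

For the second way, assume that $v\ne0$; otherwise $d=0$ and $y=x\in G(x,\alpha)$. The form $q$ is the BFGS update of the identity for the pair $(d,v)$. Expanding gives
\[
q(z-x-\alpha d)=q(z-x)-2\alpha\ip v{z-x}+\alpha^2\ip vd,
\]
so it suffices to check the bounds in the second case of Proposition~\ref{prop:examples}. By \eqref{eq:GLL}, $q(w)\le(1+1/c_1)\norm w^2$. Write $w=w'+sd$ with $w'\perp d$. Then $\norm{w'}\le\sqrt{q(w)}$, $|\ip vw|\le\sqrt{\ip vd\,q(w)}$, and $s\ip vd=\ip vw-\ip v{w'}$. Hence $\norm{sd}\le c_3\sqrt{q(w)}$ with $c_3:=c_2/\sqrt{c_1}+c_2/c_1$, and $\norm w^2\le(1+c_3^2)q(w)$. One can take $\kappa=1+\max\{1/c_1,c_3^2\}$.
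\end{proof}

The safeguard \eqref{eq:safeguard} does not force $d$ to approach $-\nabla f(x)$. For $C=\E$, it reads $\norm d^2+\norm{d-v}^2\le\kappa\ip vd$, and every direction satisfying \eqref{eq:GLL} passes it, at every step size, as soon as $\kappa\ge(2c_2^2+1)/c_1$.

\section{Two variants of PGD that fail}\label{sec:fail}

\subsection{Directions without a safeguard}
If $c_1=c_2$, then \eqref{eq:GLL} forces $d=-c_1\nabla f(x)$. In every other case, some precaution like those of Corollary~\ref{cor:directions} is needed, even if $C$ and $f$ are convex and no backtracking occurs. The example is a form of the classical obstruction recalled in section~\ref{sec:lit}.

\begin{proposition}\label{prop:literal}
Let $0<c_1<c_2$, $\alpha>0$, $c\in(0,1)$, and $C:=\R\times(-\infty,0]$. There exist a strongly convex quadratic function $f$ and sequences $(x_i)$ and $(d_i)$ such that, for all $i$, $d_i\notin N_C^P(x_i)$ satisfies \eqref{eq:GLL} at $x_i$, and $x_{i+1}\in P_C(x_i+\alpha d_i)$ satisfies the monotone Armijo condition, while $(x_i)$ converges to a point that is not B-stationary.
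\end{proposition}
\begin{proof}
Fix $b\in(c_1,c_2)$. For $\varepsilon>0$, let $f(x):=\frac12\norm{x-(\varepsilon,1)}^2$, $s_i:=(1-c)\varepsilon2^{-i}$, $x_i:=(-s_i,0)$, and $d_i:=(s_i/(2\alpha),b)$. Then $d_i\notin N_C^P(x_i)=\{0\}\times[0,\infty)$ and $P_C(x_i+\alpha d_i)=\{x_{i+1}\}$. As $\varepsilon\to0$, $-\nabla f(x_i)\to(0,1)$ and $d_i\to(0,b)$ uniformly in $i$, so \eqref{eq:GLL} holds for $\varepsilon$ small. Moreover, $a_i\ge\varepsilon s_i/2$, whence $f(x_{i+1})=f(x_i)-a_i+s_i^2/8\le f(x_i)-ca_i$. The limit is the origin, where $-\nabla f=(\varepsilon,1)$ is not normal to $C$.
\end{proof}

\subsection{Warm-started step sizes}
Each line search of GRS starts from a step size at least $\amin$, which costs the logarithmic factor in Theorem~\ref{thm:rate}. On convex problems, such a factor is avoided by a warm start \cite{Nesterov}. Define \emph{warm-started PGD} as monotone PGD in which iteration $i\ge1$ begins with the step size $\min\{\amax,\alpha_{i-1}/\beta\}$, where $\alpha_{i-1}$ is the step size accepted at iteration $i-1$. On closed sets, this is safe exactly when the modulus is Lipschitz.

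\begin{proposition}\label{prop:warm}
Let $\omega$ be a modulus.
\begin{enumerate}
\item If $\omega(t)/t$ is bounded and \textup{(H$\omega$)} holds, then the accumulation points of warm-started PGD are P-stationary.
\item If $\omega(t)/t$ is unbounded, let $C:=([0,1]\times\{0\})\cup(\{0\}\times[0,1])$. There is $f:\R^2\to\R$ whose gradient has modulus of continuity $\omega$ and for which warm-started PGD, with $\beta=\frac23$, $c=\frac12$, $\amax=1$, and a suitable initialization, converges to a point that is not B-stationary.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:warm}.

\section{Conclusion}\label{sec:conclusion}
Theorem~\ref{thm:main} shows that backtracking adapts to the regularity of $f$ at each accumulation point and delivers the strongest first-order condition that this regularity supports. Exact projections, the gradient direction, and finite dimension are all unnecessary. By contrast, section~\ref{sec:fail} shows that one cannot simply drop the safeguard on the directions or the reset of the step size.

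Two questions remain. First, does the lower bound of Theorem~\ref{thm:lower} hold for moduli that vanish more slowly than every power? The embedding used in its proof degenerates as $\nu\to0$. Second, Theorems~\ref{thm:rate} and~\ref{thm:lower} match in the number of gradient evaluations but differ by a logarithmic factor in the number of function evaluations. Can a method that does not know $\omega$ avoid this factor?

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The set $C$ is a binary tree, embedded in the manner of \cite{Bourgain,GK}. The function $f$ is a multiple of the distance to a leaf, which is chosen by the classical resisting-oracle argument.

\emph{The set.} Let $\mathcal T$ be the complete binary tree of depth $T\ge1$, viewed as a metric space in which each edge is a segment of length $1$. Denote its distance by $D$. An edge $w$ has endpoints $w^-$ and $w^+$, with $w^-$ closer to the root. For $\xi\in\mathcal T$, let $h_w(\xi):=D(\xi,w^-)$ if the path from the root to $\xi$ meets the interior of $w$, and $h_w(\xi):=0$ otherwise. Let $\zeta:=\frac1{1+\nu}-\frac12\in[0,\frac12)$. Let $\phi$ be affine between consecutive integers, with $\phi(0)=0$ and $\phi(j)=j^\zeta$ for integers $j\ge1$. Define
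\[
\Phi(\xi):=(\phi(h_w(\xi)))_w\in\R^n,
\]
where $n$ is the number of edges. The map $\Phi$ is affine on each edge. The vector $b_w:=\Phi(w^+)-\Phi(w^-)$ has coordinate $1$ at $w$, coordinate $(j+1)^\zeta-j^\zeta$ at the $j$th edge above $w$, and no other nonzero coordinate. As $\zeta<\frac12$, the squares of these numbers are summable. So $\norm{b_w}\le K_0$ with $K_0$ depending only on $\nu$.

Let $\xi\ne\xi'$, $\delta:=D(\xi,\xi')$, and $r:=\norm{\Phi(\xi)-\Phi(\xi')}$. We claim that
\begin{equation}\label{eq:embedding}
\tfrac1{10}\min\{\delta,\delta^{1/(1+\nu)}\}\le r\le K_0\delta.
\end{equation}
The upper bound is clear. Let $\xi^\circ$ be the point of the path $[\xi,\xi']$ closest to the root. By symmetry, assume that $H:=D(\xi^\circ,\xi)\ge\delta/2$. If the interior of an edge $w$ meets $[\xi^\circ,\xi]$, then $h_w(\xi')=h_w(\xi^\circ)<1$. Since $\phi$ is nondecreasing and is the identity on $[0,1]$, the coordinate $w$ of $\Phi(\xi)-\Phi(\xi')$ is at least the length of $w\cap[\xi^\circ,\xi]$. If $H\le4$, there are at most five such edges, so $r\ge H/5$. If $H>4$, then $[\xi^\circ,\xi]$ contains $J\ge H/2$ whole edges. For these, $h_w(\xi')=0$ and the values $h_w(\xi)$ are at least $1,\dots,J$. Thus $r^2\ge\sum_{j=1}^Jj^{2\zeta}\ge\frac12J^{2/(1+\nu)}$. This proves \eqref{eq:embedding}. In particular, $\Phi$ is a homeomorphism onto a compact set.

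\emph{The functions.} Given a leaf $\xi_*$, let $F:=D(\cdot,\xi_*)$. This function is affine on each edge $w$, with slope $s_w:=F(w^+)-F(w^-)\in\{-1,1\}$. Let $u$ be a vertex with parent edge $w_0$ and child edges $w_1,w_2$. Define $g(u)\in\R^n$ to have coordinate $s_{w_0}$ at $w_0$, coordinate $s_{w_j}-(2^\zeta-1)s_{w_0}$ at $w_j$ for $j=1,2$, and zeros elsewhere. At the root and at the leaves, the terms involving missing edges are omitted. Then $\norm{g(u)}\le3$, and $\ip{g(u)}{b_w}=s_w$ for each edge $w$ incident to $u$.

Extend $g$ affinely along the edges. Then $\ip{g(\xi)}{b_w}=s_w$ for all $\xi\in w$, and $\norm{g(\xi)-g(\xi')}\le6\min\{1,\delta\}$. Integrating along $[\xi,\xi']$ and using \eqref{eq:embedding},
\begin{equation}\label{eq:jet}
|F(\xi')-F(\xi)-\ip{g(\xi)}{\Phi(\xi')-\Phi(\xi)}|\le6K_0\min\{\delta,\delta^2\}\le K_1r^{1+\nu},
\end{equation}
where $K_1:=600K_0$. Whitney's theorem \cite{Whitney} states that a function and a continuous vector field on a compact subset of $\R^n$ are the restrictions of a $C^1$ function and of its gradient, provided that the first-order remainder is uniformly $o(r)$. So there is $\widetilde F\in C^1(\R^n)$ with $\widetilde F\circ\Phi=F$ and $\nabla\widetilde F\circ\Phi=g$.

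For $\varrho\in(0,1]$, let $C:=\varrho\,\Phi(\mathcal T)$, let $x_0:=0$, which is the image of the root, and let
\[
f(x):=\frac{\varrho^{1+\nu}}{2K_1}\widetilde F(x/\varrho).
\]
Then (H1) holds, (H$\omega$) follows from \eqref{eq:jet}, and $f(x_0)-\min_Cf=T\varrho^{1+\nu}/(2K_1)$.

Suppose that $F(\xi)\ge1$, and let $\xi'$ be the point at distance $s\in(0,1]$ from $\xi$ toward $\xi_*$. Taking $z=\varrho\Phi(\xi')$ in \eqref{eq:sigma}, and using \eqref{eq:embedding}, \eqref{eq:jet}, and $\varrho^2\le\varrho^{1+\nu}$, we get
\[
\sigma(\varrho\Phi(\xi))\ge\varrho^{1+\nu}\Big(\frac s{2K_1}-\big(\tfrac12+M\big)(K_0s)^{1+\nu}-\frac\kappa{2\amin}(K_0s)^2\Big).
\]
Fix $s$ so small that the factor in parentheses is positive, and call this factor $2\varepsilon_0$. Set $K:=1/(2K_1\varepsilon_0)$, $\varrho^{1+\nu}:=\varepsilon/\varepsilon_0$, and $T:=\lfloor\Delta/(K\varepsilon)\rfloor$. Then $f(x_0)-\min_Cf\le\Delta$, and $\sigma(\varrho\Phi(\xi))\ge2\varepsilon$ whenever $F(\xi)\ge1$.

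\emph{The leaf.} Let $u$ be a vertex, and let $\xi$ lie on an edge that has no endpoint in the subtree rooted at $u$. Then $F(\xi)$ and $g(\xi)$ are the same for all leaves $\xi_*$ of that subtree, and $F(\xi)\ge1$.

Let $u_0$ be the root. For $k=1,\dots,T$, write the $k$th query as $\varrho\Phi(\xi_k)$, and pick an edge containing $\xi_k$. This edge has an endpoint in the subtree of at most one child of $u_{k-1}$. Let $u_k$ be a child whose subtree contains neither endpoint, and return the answer common to all leaves of that subtree. All $T$ answers are those of the function $f$ associated with $\xi_*:=u_T$, and $F(\xi_k)\ge1$ for all $k$.\qed

\section{Proof of Proposition~\ref{prop:warm}}\label{app:warm}
Assume that $\omega(t)\le Lt$ for all $t$. By (H$\omega$) and \eqref{eq:step} with $\kappa=1$, every step size $\alpha\le(1-c)/L$ is accepted. By induction, no step size is smaller than the minimum of $\beta(1-c)/L$ and the very first one tried. The method is thus an instance of GRS, and Theorem~\ref{thm:main} gives the first item.

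Assume now that $\omega(t)/t$ is unbounded, so that $s/\omega(s)$ tends monotonically to $0$ as $s\to0$. We construct a function $h$ whose bumps keep the step sizes too small for the iterates to jump to the other branch of $C$.

\emph{The sequences.} Let $\eta:=1/240$. For $t\in(0,1]$, let $\psi(t)$ be the largest $s\in(0,\frac1{20}]$ such that $s/\omega(s)\le\eta t/15$. The function $\psi$ is nondecreasing. Hence $S(t):=\int_0^t\psi$ is increasing and $\frac1{20}$-Lipschitz, and $0<S(t)\le\min\{t/20,\psi(t)\}$. Set $t_0:=1$, $s_i:=S(t_i)$, and $t_{i+1}:=t_i-s_i$. Then $t_i$ decreases to $0$, $t_{i+1}\ge0.95\,t_i$, and $0.95\,s_i\le s_{i+1}\le s_i$. Let $\alpha_i$ be the integer power of $\beta=\frac23$ that lies in $(t_i/15,t_i/10]$. Then $\alpha_{i+1}\in\{\alpha_i,\beta\alpha_i\}$ and
\[
g_i:=s_i/\alpha_i\le15s_i/t_i\le\eta\,\omega(s_i).
\]

\emph{The function.} Let $I_j:=[t_{j+1},t_j]$. Define $h_1$ by $h_1(0)=0$ and the requirement that $h_1'$ vanish on $(-\infty,0]$, equal $g_j$ at $t_j$, be affine on each $I_j$, and be constant on $[1,\infty)$. Let $h_2$ vanish outside $(0,1]$ and
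\[
h_2(t):=6\eta\,s_j\,\omega(s_j)\sin^2\big(\pi(t-t_{j+1})/s_j\big)\qquad(t\in I_j).
\]
Set $h:=h_1+h_2$ and $f(x):=h(x_1)-x_2$. On $I_j$, we have $|h'|\le20\eta\,\omega(s_j)$, and $h'$ is Lipschitz continuous with constant $120\eta\,\omega(s_j)/s_j$. In particular, $h$ is $C^1$ on $\R$, with $h'(0)=0$ and $h'(t_j)=g_j$.

Let $0\le t'<t\le1$, with $t\in I_j$ and $\delta:=t-t'$. If $t'\in I_j\cup I_{j+1}$, the Lipschitz bounds and the monotonicity of $\omega(s)/s$ give $|h'(t)-h'(t')|\le240\eta\,\omega(\delta)$. Otherwise $\delta\ge s_{j+1}\ge0.95\,s_j$, and $|h'(t)-h'(t')|\le40\eta\,\omega(s_j)\le43\eta\,\omega(\delta)$. Since $h'$ is constant on $(-\infty,0]$ and on $[1,\infty)$, $\omega$ is a modulus of continuity of $\nabla f$.

\emph{The run.} Start from $(t_0,0)$ with the step size $\alpha_0$. We show by induction that iteration $i$ starts from $(t_i,0)$ and accepts $\alpha_i$. Its first step size has the form $k\alpha_i$ with $k\in\{1,\frac32,\frac94\}$. For each such $k$,
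\[
(t_i,0)-k\alpha_i\nabla f(t_i,0)=(t_i-ks_i,\ k\alpha_i)
\]
has the unique projection $(t_i-ks_i,0)$, because $t_i-ks_i>t_i/2>k\alpha_i$.

For $k=\frac32$ and $k=\frac94$, the bounds on $s_{j+1}/s_j$ place $t_i-ks_i$ in the middle half of $I_{i+1}$ and of $I_{i+2}$, respectively. There the squared sine is at least $\frac12$. Also, $s_j\omega(s_j)\ge0.81\,s_i\omega(s_i)$ for $j\in\{i+1,i+2\}$, and $h_1'\le\eta\,\omega(s_i)$ on $[0,t_i]$. Hence
\[
h(t_i-ks_i)-h(t_i)\ge(2.43-2.25)\,\eta\,s_i\,\omega(s_i)>0,
\]
and these step sizes are rejected. For $k=1$, we have $h(t_i)-h(t_{i+1})=\frac12s_i(g_i+g_{i+1})\ge c\,g_is_i$, so $\alpha_i$ is accepted.

The iterates therefore converge to the origin. There $-\nabla f=(0,1)$ points along the second branch of $C$, so the origin is not B-stationary.\qed

\end{document}
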